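# A Worst-Case Comparison of Lifted Feasibility Cuts and Benders Cuts for the Integrated Aircraft Routing and Crew Pairing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the integrated aircraft routing and crew pairing problem, feasibility cuts tell the crew problem which sets of short connections the aircraft can operate. Mercier has shown that every cut derived from a minimally infeasible subset (MIS) is an extreme ray of the Benders dual subproblem, that the converse fails, and that lifting recovers further extreme rays. We determine how much lifting can recover in the worst case. With $n$ short connections, the largest factor by which a fractional solution can violate a Benders cut, while satisfying every MIS cut and every lifting with unchanged right-hand side, is $n/(\log^*n+O(1))$. Without lifting it is $n/2$. Using recent lower bounds on Ramsey numbers, we show that the factor is $\Theta((n/\log n)^{2/3})$ if every MIS has two elements. If every MIS has at most $k$ elements, for fixed $k\ge3$, it is $n/(\log^{(k-2)}n)^{\Theta(1)}$. For the primal subproblem cuts and their liftings it is $\Theta(\log n)$. All lower bounds are realized by routing instances with two aircraft, possibly with exponentially many legs.

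**Key Words:** aircraft routing; crew pairing; Benders decomposition; feasibility cuts; lifting; independence systems; Ramsey numbers.

## Introduction

A crew needs less time between two flight legs when it stays on the same aircraft. A connection that is possible only under this condition is called *short*. Short connections reduce crew costs, but the aircraft must be able to operate all of the chosen ones without breaking a maintenance rule. Integrated planning methods therefore add *feasibility cuts* to a crew pairing problem. This paper studies how much of the linear programming bound can be lost when these cuts come from a predefined family.

Cordeau et al. (2001) and Mercier et al. (2005) have solved the integrated problem by Benders decomposition. Cohn and Barnhart (2003) have proposed to forbid a *minimally infeasible subset* (MIS) of short connections, and Huang et al. (2003) have derived cuts from the primal subproblem (PSP). Mercier (2007) has compared these approaches. She has proved that MIS and PSP cuts are Benders cuts, and that every MIS cut is an extreme ray of the dual subproblem, but not conversely (her Proposition 14). She has also given a lifting procedure that raises the coefficients of a cut and keeps its right-hand side. Both of her counterexamples to the converse are liftings of MIS cuts. Her comparison thus leaves open whether the predefined families, once lifted, are nearly as strong as the Benders cuts.

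In polyhedral terms, MIS and PSP cuts are the circuit and rank inequalities of an independence system. Sequential and simultaneous lifting go back to Padberg (1973) and Zemel (1978), and classes of facets for these systems have been given by Euler et al. (1987) and Fouilhoux et al. (2009). The closest quantitative results that we know concern graphs, where every MIS is an edge. Sequential lifting then gives the clique inequalities. Their gap is the imperfection ratio of Gerke and McDiarmid (2001), which has order $n/\log^2n$ on random graphs. For rank inequalities without lifting, the constructions of Dvořák et al. (2020) and Steiner (2024) give an unbounded gap and a gap of $(\log n)^{1-o(1)}$, respectively. These lower bounds do not cover simultaneous lifting, which Mercier's procedure performs.

We make three contributions, summarized in Table 1. The *gap* of a family is the largest factor by which a point of $[0,1]^n$ satisfying its cuts can violate a Benders cut. First, and this is the main result, we show that the worst-case gap of the lifted MIS cuts lies between $n/(\log^*n+10)$ and $n/(\log^*n-4)$ for all $n>65536$. Mercier's strict inclusion thus survives all liftings, and its extent is determined up to an additive constant in the denominator. Second, we determine how this gap depends on the largest size of an MIS. Third, we show that lifting improves the classical logarithmic bound for PSP cuts by at most a constant factor.

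Table 1: Worst-case gap with $n$ short connections

| Family | Instances | Gap | Proposition |
|---|---|---|---|
| MIS | all | $n/2$ | 4 |
| Lifted MIS | all | $n/(\log^*n+O(1))$ | 9 |
| Lifted MIS | MIS size at most $k$, fixed $k\ge3$ | $n/(\log^{(k-2)}n)^{\Theta(1)}$ | 10 |
| Lifted MIS | MIS size 2 | $\Theta((n/\log n)^{2/3})$ | 12 |
| Lifted PSP | all | $\Theta(\log n)$ | 13 |

The results on lifted MIS cuts come from a link between lifting and Ramsey theory. The main proof adapts the method of Erdős and Rado (1952) and a construction of Pudlák et al. (2026), and is given in full. The lower bounds in the third and fourth rows use quoted Ramsey estimates, two of which are from 2026 preprints.

Section 1 states the model, and Section 2 relates the gap to crew costs. Section 3 describes the predefined families and their liftings. Sections 4 and 5 treat the lifted MIS cuts, and Section 6 the lifted PSP cuts.

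## 1 Mathematical Formulation

We use the Extended Crew Pairing model of Cohn and Barnhart (2003). Let $L$ be the set of legs, $\Pi$ the set of pairings, and $R$ the set of feasible aircraft routing solutions. Routing $r$ uses the set $S(r)$ of short connections. Put $S=\bigcup_{r\in R}S(r)$ and $n=|S|$, and assume $n\ge2$. With binary variables $u_\pi$ and $y_r$, the model is

$$\text{Minimize}\quad\sum_{\pi\in\Pi}c_\pi u_\pi\tag{1}$$

subject to

$$\sum_{\pi\ni i}u_\pi=1\quad(i\in L),\qquad x_s=\sum_{\pi\ni s}u_\pi\quad(s\in S),\tag{2}$$

$$x_s\le\sum_{r:\,s\in S(r)}y_r\quad(s\in S),\qquad\sum_{r\in R}y_r=1.\tag{3}$$

We study the linear relaxation, in which $u,y\ge0$. By (2), the flow vector $x$ lies in $[0,1]^S$.

A subset of $S$ is *feasible* if it is contained in some $S(r)$. In particular, every singleton is feasible. For $F\subseteq S$ we use the following notation:

- $\rho(F)$ is the largest size of a feasible subset of $F$.
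- $x(F)=\sum_{s\in F}x_s$.
- $x_F$ is the vector equal to $x$ on $F$ and to zero elsewhere.

Logarithms are in base 2, and $\log^{(j)}$ is the $j$-fold iterated logarithm. Let $\operatorname{tw}(0)=1$ and $\operatorname{tw}(m+1)=2^{\operatorname{tw}(m)}$. Then $\log^*n$ is the least $m$ with $\operatorname{tw}(m)\ge n$. Lemmas are proved in Appendix A.

## 2 Benders Cuts and the Gap of a Family

The feasible region of the Benders dual subproblem is the cone

$$\Delta=\{(\alpha,\beta):\ \alpha\ge0,\ \ \alpha(S(r))\le\beta\ \ (r\in R)\}.$$

Each of its points gives a *Benders cut* $\alpha x\le\beta$. By Farkas' lemma, (3) has a solution $y\ge0$ exactly when $x$ satisfies all these cuts. For $x\ge0$, define

$$\|x\|=\max\{\alpha x:(\alpha,1)\in\Delta\}.$$

The maximum is taken over a polytope in $[0,1]^S$ and is attained on an extreme ray of $\Delta$. Thus $x$ satisfies all Benders cuts if and only if $\|x\|\le1$. This function is subadditive and positively homogeneous, and the definition gives

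$$\frac{x(S)}{\rho(S)}\le\|x\|\le x(S),\qquad\|x_I\|\le\max_{s\in I}x_s\quad\text{for nonempty feasible }I.\tag{4}$$

The *gap* of a family $\mathcal F$ of Benders cuts is

$$\operatorname{gap}(\mathcal F)=\max\{\|x\|:\ x\in[0,1]^S\text{ satisfies every cut in }\mathcal F\}.$$

It is at least 1. This is the packing analogue of the measure used by Goemans (1995) to compare classes of valid inequalities.

The next lemma allows us to specify an instance by its feasible sets alone.

**Lemma 1** *Let $\mathcal I$ be a family of subsets of $S$ that contains the singletons and is closed under taking subsets. There is a finite-horizon routing instance with two aircraft, each with a limit on its flying time, whose short connections are indexed by $S$ and whose feasible sets are the members of $\mathcal I$. It has $O(|\mathcal I|)$ legs, and no two short connections share a leg.*

Let $z_B$ be the value of the linear relaxation of (1)–(3). Let $z_{\mathcal F}$ be its value when (3) is replaced by the cuts of $\mathcal F$, and $z_0$ its value when $x=0$ is imposed. The gap is the worst factor by which $\mathcal F$ overstates the saving that short connections provide.

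**Proposition 2** *If $z_0$ is finite, then $z_0-z_{\mathcal F}\le\operatorname{gap}(\mathcal F)\,(z_0-z_B)$. For the instance of Lemma 1 and any $\mathcal F$, there are pairings and positive costs for which equality holds and $z_B<z_0$.*

**Proof.** Let $g=\operatorname{gap}(\mathcal F)$. Combine optimal solutions for $z_{\mathcal F}$ and $z_0$ with weights $1/g$ and $1-1/g$. The resulting flow satisfies every Benders cut. Hence $z_B\le z_{\mathcal F}/g+(1-1/g)z_0$, which is the inequality.

For the second statement, let $x^*$ attain the gap, and let $(\alpha,1)\in\Delta$ satisfy $\alpha x^*=g$. With crews positioned by deadheading, take as pairings each single leg at cost 1, and the two legs of each $s\in S$ at cost $2-\alpha_s$. Every $x\in[0,1]^S$ is then the flow of a solution of (2), of cost $|L|-\alpha x$. Therefore $z_0-z_{\mathcal F}\ge g$ and $z_0-z_B\le1$. By the first statement, both are equalities. □

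## 3 Predefined Families and Their Liftings

An MIS is an infeasible set $C$ whose proper subsets are all feasible. Its *MIS cut* is

$$x(C)\le|C|-1.\tag{5}$$

The *PSP cut* of an infeasible set $F$ is

$$x(F)\le\rho(F).\tag{6}$$

Every MIS cut is therefore a PSP cut.

A *lifting* of a cut $\bar\alpha x\le\beta$ is any Benders cut $\alpha x\le\beta$ with $\alpha\ge\bar\alpha$. Fractional coefficients are allowed, and every cut is a lifting of itself. The liftings correspond exactly to the feasible solutions of the linear program in Section 5.2 of Mercier (2007). The *lifted MIS cuts* are all liftings of all cuts (5), and the *lifted PSP cuts* are all liftings of all cuts (6). A lower bound on the gap of either family thus holds for every choice of lifting order or lifting objective.

For an MIS $C$, put

$$Z(C)=\{s\in S\setminus C:\ (C\setminus\{c\})\cup\{s\}\text{ is infeasible for every }c\in C\}.$$

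These are precisely the connections that lifting can add to the cut.

**Lemma 3** *Let $C$ be an MIS.*

*(a) Every lifting of (5) has coefficient 1 on $C$ and coefficient 0 outside $C\cup Z(C)$.*

*(b) For every nonempty $W\subseteq Z(C)$, the cut $x(C)+x(W)/\rho(W)\le|C|-1$ is a lifting of (5).*

The following elementary bound serves as a point of reference.

**Proposition 4** *Without lifting, the largest gap of the MIS cuts over instances with $n$ short connections is $n/2$.*

**Proof.** Let $x\in[0,1]^S$ satisfy all MIS cuts. A pair $A\subseteq S$ is either feasible or an MIS, so $\|x_A\|\le1$ by (4). The vectors $x_A$ sum to $(n-1)x$, whence $\|x\|\le\binom n2/(n-1)=n/2$. If no pair is feasible, the vector with all entries $1/2$ attains this bound. □

## 4 Comparison of Lifted MIS Cuts and Benders Cuts

Let $g(n)$ be the largest gap of the lifted MIS cuts over instances with $n$ short connections. We first construct instances in which no MIS cut can be strengthened, although every feasible set is very small. We then show that almost all connections of any instance can be grouped into sets on which the lifted MIS cuts are exact.

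### 4.1 Instances in which lifting has no effect

A $k$-*graph* is a family of $k$-subsets of $S$, called edges. A set is *independent* if it contains no edge. A *clique* is a set all of whose $k$-subsets are edges. By Lemma 1, every $k$-graph with $k\ge2$ defines an instance whose feasible sets are the independent sets.

**Proposition 5** *Suppose that a $k$-graph, $k\ge2$, has no clique of size $k+1$ and no independent set of size greater than $a$. In the corresponding instance, the only lifting of an MIS cut is the cut itself, and the lifted MIS cuts have gap at least $(k-1)n/(ka)$.*

**Proof.** The MIS are the edges. If $s\in Z(C)$, then $C\cup\{s\}$ is a clique of size $k+1$. Hence $Z(C)$ is empty, and Lemma 3(a) gives the first statement. The vector with all entries $(k-1)/k$ satisfies every cut (5), and (4) gives the second. □

The next lemma is a variant of Proposition A.1 of Pudlák et al. (2026), from which its local-maximum rule is taken. Shift graphs were used earlier for such bounds by Duffus et al. (1995). Let $N_1=4$ and $N_{i+1}=\binom{N_i}{\lfloor N_i/2\rfloor}$.

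**Lemma 6** *Let $m\ge1$. Then $N_m\ge\operatorname{tw}(m)$. If $n\le N_m$, there is an $(m+2)$-graph on $n$ elements with no clique of size $m+3$ and no independent set of size greater than $m+6$.*

### 4.2 Homogeneous sets of short connections

Fix a linear order on $S$. For $B\subseteq S$, let $B^{-p}$ be obtained by deleting the last $p$ elements of $B$, with $B^{-p}=\emptyset$ if $|B|\le p$. Call $U\subseteq S$ *$(k,p)$-homogeneous* if, among the sets $B\subseteq U$ with $|B|\le k$, the feasibility of $B$ is determined by $|B|$ and $B^{-p}$. Every set is $(k,0)$-homogeneous, and homogeneity passes to subsets.

The following two lemmas apply the argument of Erdős and Rado (1952) to all set sizes at once.

**Lemma 7** *Let $0\le p\le k-2$ and $M\ge1$. Every $(k,p)$-homogeneous set with at least*

$$p+2^{(M+1)^{k-p-1}+M}$$

*elements contains a $(k,p+1)$-homogeneous set with $p+1+M$ elements.*

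**Lemma 8** *For each $m\ge2$ there is an integer $M_m\ge m$, with $M_m^{2m}\le\operatorname{tw}(m+2)$, that has the following property. Every set of $M_m$ connections contains a set $U$ of size $m$ in which the feasibility of a subset depends only on its size.*

### 4.3 The worst-case gap

**Proposition 9** *For every $n>65536$,*

$$\frac{n}{\log^*n+10}\ \le\ g(n)\ \le\ \frac{n}{\log^*n-4}.$$

*The lower bound holds for every $n\ge2$.*

**Proof.** For the lower bound, take $m=\log^*n\ge1$ in Lemma 6. Proposition 5 gives

$$g(n)\ge\frac{(m+1)\,n}{(m+2)(m+6)}\ge\frac n{m+10},\tag{7}$$

since $(m+1)(m+10)-(m+2)(m+6)=3m-2>0$.

For the upper bound, let $m=\log^*n-3$. Then $m\ge2$ and $\operatorname{tw}(m+2)<n$. Let $x\in[0,1]^S$ satisfy all lifted MIS cuts, and let $U$ be a set as in Lemma 8. We claim that $\|x_U\|\le1$.

If $U$ is feasible, the claim follows from (4). Otherwise the feasible subsets of $U$ are those of size at most $\rho(U)$, and any subset of size $\rho(U)+1$ is an MIS. The cut $x(U)\le\rho(U)$ is a lifting of the cut of this MIS, so $x$ satisfies it. The polytope $\{w\in[0,1]^U:w(U)\le\rho(U)\}$ has integer vertices. Hence $x_U$ is a convex combination of incidence vectors of feasible sets, which proves the claim.

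Remove such sets $U$ from $S$, one at a time, until fewer than $M_m$ connections remain. At most $n/m$ sets are removed. Subadditivity and (4) give $\|x\|\le n/m+M_m$. Since $m(m-1)M_m\le M_m^3\le\operatorname{tw}(m+2)<n$, we obtain

$$\|x\|\le\frac nm+\frac n{m(m-1)}=\frac n{m-1}=\frac n{\log^*n-4}.\qquad\square$$

The upper bound uses only liftings with coefficients 0 and 1, while the lower bound allows arbitrary coefficients. Over all instances, general coefficients therefore affect at most the additive constant in the denominator.

To illustrate the lower bound at moderate sizes, note that $N_4=184756$. For all $n$ up to this value, the first inequality of (7) holds with $m=4$ and gives $g(n)\ge n/12$. In this range, lifting improves the worst case of Proposition 4 by a factor of at most 6.

## 5 Minimally Infeasible Subsets of Bounded Size

Let $g_k(n)$ be the largest gap of the lifted MIS cuts over instances with $n$ short connections in which every MIS has at most $k$ elements. Let $r_k(a,t)$ be the least $N$ such that every $k$-graph on $N$ elements has a clique of size $a$ or an independent set of size $t$. We use three results from the literature.

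**(R1)** For each fixed $k\ge3$ there is $c_k>0$ such that $\log^{(k-2)}r_k(k+1,t)\ge c_kt^{1/7}$ for all large $t$. For $k=3$ this follows from Erdős and Hajnal (1972). For $k\ge4$ it is Theorem 1.2 of Du et al. (2026) and the consequence stated after it.

**(R2)** $r_2(4,t)=\Omega(t^3/\log^2t)$. This is Theorem 1.1 of the preprint arXiv:2612.25127. It sharpens the bound $\Omega(t^3/\log^4t)$ of Mattheus and Verstraëte (2024).

**(R3)** Suppose that a graph has maximum degree at most $D$ and that every neighborhood spans at most $D^2/f$ edges, where $2\le f\le D^2$. Then its chromatic number is $O(D/\log f)$, with an absolute constant (Alon et al., 1999).

### 5.1 Subsets of at most $k$ connections

**Proposition 10** *For every fixed $k\ge3$, as $n\to\infty$,*

$$g_k(n)=\Omega\!\left(\frac n{(\log^{(k-2)}n)^{7}}\right)\qquad\text{and}\qquad g_k(n)=O\!\left(\frac n{(\log^{(k-2)}n)^{1/4}}\right).$$

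**Proof.** By (R1), some $k$-graph on $n$ elements has no clique of size $k+1$ and has independent sets only of size $O((\log^{(k-2)}n)^7)$. Proposition 5 gives the lower bound.

For the upper bound, start from any set of at least $\sqrt n$ connections and apply Lemma 7 for $p=0,\dots,k-3$. After $j$ applications we have a $(k,j)$-homogeneous set of size $\Omega((\log^{(j)}n)^{1/(k-j)})$. For large $n$ we can therefore fix an integer $t\ge k$, of order $(\log^{(k-2)}n)^{1/4}$, such that every set of at least $\sqrt n$ connections contains a $(k,k-2)$-homogeneous set of size $(k+1)t^2+1$.

Let $x\in[0,1]^S$ satisfy all lifted MIS cuts, and put $V=\{s:x_s\ge1/t\}$. We claim that every such homogeneous set $U\subseteq V$ has $\rho(U)\ge t$.

Suppose that $\rho(U)<t$. Let $W$ consist of the last $kt^2$ elements of $U$, and let $U'$ consist of the other $t^2+1$. Then

$$\text{no MIS }C\text{ satisfies }W\setminus C\subseteq Z(C).\tag{8}$$

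Indeed, for such an MIS we would have

$$\frac{x(W\setminus C)}{\rho(W\setminus C)}\ge\frac{kt^2-k}{t^2}>k-1\ge|C|-1,$$

contrary to Lemma 3(b). Fix $W_0\subseteq W$ with $|W_0|=k-3$. We consider the subsets of $U$ by increasing size.

*Sets of size at most $k-2$.* Their feasibility depends only on their size. If one of them were infeasible, a smallest one would be an MIS $C$ with $U\setminus C\subseteq Z(C)$. By (8), they are all feasible.

*Sets of size $k-1$.* Their feasibility depends only on their first element. Call $v\in U'$ *bad* if the $(k-1)$-subsets of $U$ that start with $v$ are infeasible. If two elements $v,v'$ were bad, then $C=\{v,v'\}\cup W_0$ would be an MIS. For $w\in W\setminus C$, every $(k-1)$-subset of $C\cup\{w\}$ starts with $v$ or $v'$, so $w\in Z(C)$. This contradicts (8). Hence there is a set $U''\subseteq U'$ of $t^2$ elements, none of which is bad.

*Sets of size $k$.* Their feasibility depends only on their first two elements. Join two elements of $U''$ if the $k$-subsets of $U$ that start with them are infeasible. Suppose that $v,v',v''$ form a triangle, and put $C=\{v,v',v''\}\cup W_0$. This set is infeasible, and each of its $(k-1)$-subsets starts in $U''$ and is feasible. Thus $C$ is an MIS. For $w\in W\setminus C$, every $k$-subset of $C\cup\{w\}$ starts with two vertices of the triangle, so $w\in Z(C)$. This again contradicts (8).

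The graph on $U''$ is therefore triangle-free. It has $t$ pairwise nonadjacent vertices: take them in a neighborhood if some degree is at least $t$, and choose them greedily otherwise. All $k$-subsets of these $t$ vertices are feasible. The $t$ vertices thus contain no MIS and form a feasible set. This contradiction proves the claim.

We can now remove feasible sets of size $t$ from $V$ until fewer than $\sqrt n$ connections remain. By (4),

$$\|x\|\le\frac{|V|}t+\sqrt n+\frac{n-|V|}t=\frac nt+\sqrt n.\qquad\square$$

### 5.2 Pairwise conflicts

For $k=2$, the feasible sets are the independent sets of a graph. The set $Z(C)$ consists of the common neighbors of the two ends of the edge $C$. The next lemma is proved by the argument of Shearer (1995) and Alon (1996), under the hypothesis that lifted cuts provide.

**Lemma 11** *Let $q,D\ge2$. Suppose that a graph on $\nu$ vertices has maximum degree at most $D$, and that every subset $Y$ of a neighborhood contains an independent set of size at least $|Y|/q$. Then the graph has an independent set of size at least $\nu\log D/(48qD)$.*

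**Proposition 12** $g_2(n)=\Theta\big((n/\log n)^{2/3}\big)$.

**Proof.** By (R2), there is a graph on $n$ vertices with no clique of size 4 and with $\rho(S)=O(n^{1/3}\log^{2/3}n)$. For every edge $C$, the set $Z(C)$ is independent. A lifting $\alpha x\le1$ of its MIS cut therefore has $\alpha(Z(C))\le1$, and so $\alpha(S)\le3$ by Lemma 3(a). The vector with all entries $1/3$ satisfies all lifted MIS cuts, and (4) gives the lower bound.

For the upper bound, consider any graph and any $x\in[0,1]^S$ satisfying all lifted MIS cuts. Let $q\ge2$, let $V$ be a set on which $x_s\ge1/q$, and put $t=\max\{\rho(V),4\}$. We first show that

$$|V|\le c\,q^2t^3/\log^2t\tag{9}$$

for an absolute constant $c$.

Work in the graph induced by $V$. If $Y$ is a nonempty set of common neighbors of two adjacent vertices, Lemma 3(b) gives $|Y|/q\le x(Y)\le\rho(Y)\le t$. The graph induced by any neighborhood therefore satisfies the hypotheses of Lemma 11 with degree bound $qt$. Its independent sets have size at most $t$, so it has at most $D=\lceil48q^2t^2/\log t\rceil$ vertices. It also has at most $Dqt/2\le D^2/\sqrt t$ edges. By (R3), $V$ can be partitioned into $O(D/\log t)$ independent sets, each of size at most $t$. This proves (9).

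Now let $n$ be large. For each power of two $q$ with $2\le q\le n^{2/5}$, put $V_q=\{s:1/q<x_s\le2/q\}$. By (4), the connections outside all $V_q$ contribute at most $2n^{3/5}$ to $\|x\|$.

Repeatedly remove a largest independent set from $V_q$, as long as the number $\nu$ of remaining vertices exceeds $qn^{3/5}$. At each step $\nu/q^2\ge n^{1/5}$. Inequality (9), applied to the remaining vertices, shows that the removed set has size $t$ with $\log t=\Omega(\log n)$. A second use of (9) gives

$$t=\Omega\big(\nu^{1/3}(\log n/q)^{2/3}\big).$$

By concavity, the step lowers $\nu^{2/3}$ by at least $\frac23t\nu^{-1/3}$. There are thus $O((qn/\log n)^{2/3})$ steps. Each removed set contributes at most $2/q$ to $\|x\|$, and the vertices left at the end contribute at most $2n^{3/5}$. Summing over $q$ gives

$$\|x\|=O\Big((n/\log n)^{2/3}\sum_qq^{-1/3}+n^{3/5}\log n\Big)=O\big((n/\log n)^{2/3}\big).\qquad\square$$

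If (R2) is replaced by the published bound of Mattheus and Verstraëte, the same proof gives the lower bound $\Omega(n^{2/3}/\log^{4/3}n)$. The upper bound does not use (R2). It shows that, for pairwise conflicts, simultaneous lifting improves the worst case of sequential lifting by a polynomial factor, since the clique inequalities can have a gap of order $n/\log^2n$.

## 6 Comparison of Lifted PSP Cuts and Benders Cuts

The upper bound below is the standard harmonic estimate for rank inequalities. The lower bound shows that its order is unchanged when every lifting is added.

**Proposition 13** *In every instance, the gap of the PSP cuts is at most $1+\ln n$. For every $n\ge6$, there is an instance in which the gap of the lifted PSP cuts is at least $\frac17\lfloor\log_4(3n/4)\rfloor$.*

**Proof.** Let $x\in[0,1]^S$ satisfy the PSP cuts, so that $x(F)\le\rho(F)$ for all $F\subseteq S$. Given $(\alpha,1)\in\Delta$, number the connections so that $\alpha_1\ge\dots\ge\alpha_n$, and put $F_i=\{1,\dots,i\}$. Summation by parts gives

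$$\alpha x\le\sum_{i=1}^n\alpha_i\big(\rho(F_i)-\rho(F_{i-1})\big).$$

Each difference is 0 or 1, and $\alpha_i\rho(F_i)\le1$. Hence $\alpha x\le\sum_{j=1}^n1/j\le1+\ln n$.

For the lower bound, let $\ell=\lfloor\log_4(3n/4)\rfloor$. Choose disjoint blocks $B_1,\dots,B_\ell\subseteq S$ with $|B_i|=4^i$, and let $B_0$ contain the remaining connections. For $1\le i,j\le\ell$, put

$$\kappa_{ij}=\begin{cases}2^{i+j}&\text{if }i\ge j,\\1&\text{if }i<j.\end{cases}$$

A set has *type $j$* if it contains at most $\kappa_{ij}$ elements of $B_i$ for every $i\ge1$. Declare a set feasible if it has at least one type. Since $\sum_{1\le i<j}4^{-i}+\sum_{i\ge j}2^{j-i}\le7/3$, we have the Benders cut

$$\sum_{i=1}^{\ell}4^{-i}x(B_i)\le\frac73.$$

At the vector with all entries $1/3$, its left-hand side is $\ell/7$ times its right-hand side. It therefore suffices to show that every lifting $\alpha x\le\beta$ of a cut (6), where $\beta=\rho(F)$, has $\alpha(S)\le3\beta$.

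Let $f_i=|F\cap B_i|$. A largest subset of $F$ of type $j$ has size $f_0+\sum_{i\ge1}\min\{f_i,\kappa_{ij}\}$. Fix the least $j$ for which this size is $\beta$, and let $I\subseteq F$ be such a subset. Since $\alpha\ge1$ on $F$ and $\alpha(I)\le\beta=|I|$, we have $\alpha=1$ on $I$. We distinguish three kinds of blocks.

*Blocks with $1\le i<j$.* Any element of $B_i\setminus I$ can be added to $I$, or exchanged for the single element of $I\cap B_i$, and the set remains of type $j$. Thus $\alpha\le1$ on these blocks, and their total weight is less than $4^j/3$.

Such blocks exist only if $j>1$. The minimality of $j$ then gives an index $h$ with $\kappa_{h,j-1}<\min\{f_h,\kappa_{hj}\}\le\beta$. This forces $h\ge j$, so $\beta>2^{h+j-1}\ge4^j/2$. The total weight of these blocks is therefore at most $2\beta/3$.

*The block $B_0$, and blocks with $i\ge j$ and $f_i<\kappa_{ij}$.* Any element of $B_i\setminus I$ can be added to $I$, and so has coefficient 0. Hence $\alpha(B_i)=|I\cap B_i|$.

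*Blocks with $i\ge j$ and $f_i\ge\kappa_{ij}$.* Put $A=B_1\cup\dots\cup B_i$. The set $B_i\cup(I\setminus A)$ has type $i$, because $\kappa_{ii}=|B_i|$ and $\kappa_{hi}\ge\kappa_{hj}$ for $h>i$. Its weight is at most $\beta=|I|$, so

$$\alpha(B_i)\le|I\cap A|\le(j-1)+\sum_{h=j}^i2^{h+j}\le2^{i+j+1}=2|I\cap B_i|.$$

Adding the three contributions gives $\alpha(S)\le2\beta/3+2|I|\le3\beta$. □

## 7 Conclusion

Mercier (2007) has shown that the predefined feasibility cuts are Benders cuts and can be dominated by other Benders cuts. We have measured this domination when all liftings are available. For MIS cuts, lifting reduces the worst-case gap only from $n/2$ to $n/(\log^*n+O(1))$. The reduction is polynomial when all conflicts are pairwise, and only polylogarithmic once an MIS may have three elements. For PSP cuts, the worst-case gap is $\Theta(\log n)$ with or without lifting. Thus the PSP family has a much better worst-case guarantee than the lifted MIS family, even though every MIS cut is an extreme ray and a PSP cut need not be.

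These results concern the linear relaxation on constructed instances. They do not predict iteration counts or behavior on airline data. They also do not cover liftings that change the right-hand side, or liftings of the weaker cuts $x(F)\le|F|-1$ for nonminimal $F$. The exact exponent in Proposition 10 remains open.

## Appendix A

**Proof of Lemma 1.** Consider binary variables $z_I$ $(I\in\mathcal I)$ and $e_s,f_s$ $(s\in S)$, subject to

$$\sum_{I\in\mathcal I}z_I=1,\qquad e_s=1\quad(s\in S),\qquad f_s+\sum_{I\not\ni s}z_I=1\quad(s\in S).$$

There is one solution for each $I\in\mathcal I$, and in it $f_s=1$ exactly when $s\in I$. Rename the variables $\xi_1,\dots,\xi_N$ so that each $f_s$ immediately follows $e_s$. Multiply the $j$th equation by $(N+1)^j$ and add, obtaining $\sum_iw_i\xi_i=\tau$. Each original left-hand side lies in $\{0,\dots,N\}$. By uniqueness of expansions in base $N+1$, the single equation has the same binary solutions as the system.

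Choose $\varepsilon>0$ with $\varepsilon w_i\le1/4$ for all $i$. For $i=1,\dots,N$, schedule two legs from station $i-1$ to station $i$, departing at hour $6i$. The *main* leg lasts $3+\varepsilon w_i$ hours and the other lasts 3 hours. Then delay the main leg of each $e_s$ by one hour, and advance the main leg of each $f_s$ by one hour.

The ground time between these two main legs lies in $[3/4,1]$. Every other ground time is at least $7/4$. Let the minimum connection time be $1/2$ for an aircraft and $3/2$ for a crew that changes aircraft. There is then one short connection for each $s$, and these connections share no leg.

Both aircraft start at station 0, so each must fly one leg of every stage. Set $\xi_i=1$ if the first aircraft flies main leg $i$. Give the aircraft the flying time limits $3N+\varepsilon\tau$ and $3N+\varepsilon(\sum_iw_i-\tau)$. Both limits are respected exactly when $\sum_iw_i\xi_i=\tau$. The routings therefore correspond to the sets $I\in\mathcal I$. Connection $s$ is used exactly when $e_s=f_s$, that is, when $s\in I$. □

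**Proof of Lemma 3.** (a) Let $\alpha$ be the coefficient vector of a lifting. Each set $C\setminus\{c\}$ is feasible and already has weight $|C|-1$ in (5). Since $|C|\ge2$, these sets cover $C$, so $\alpha=1$ on $C$. If $s\notin C\cup Z(C)$, one of these sets remains feasible when $s$ is added, so $\alpha_s=0$.

(b) A feasible set that avoids $W$ satisfies the cut because it satisfies (5). A feasible set that meets $W$ contains at most $|C|-2$ elements of $C$, by the definition of $Z(C)$. It also contains at most $\rho(W)$ elements of $W$, and so satisfies the cut. □

**Proof of Lemma 6.** The first values of $N_m$ are $4,6,20,184756$. Hence $N_m\ge\operatorname{tw}(m)$ for $m\le3$, and $N_4\ge2\operatorname{tw}(4)$. Since $\binom{2a}a\ge2^{a+1}$ for $a\ge3$, induction gives $N_m\ge2\operatorname{tw}(m)$ for all $m\ge4$.

For $i=1,\dots,m$, we construct a coloring $\varphi_i$ of the increasing $i$-tuples of $\{1,\dots,n\}$ with $N_{m+1-i}$ colors such that

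$$\varphi_i(s_1,\dots,s_i)\ne\varphi_i(s_2,\dots,s_{i+1})\qquad(s_1<\dots<s_{i+1}).\tag{10}$$

Take $\varphi_1(s)=s$. Given $\varphi_i$ with $i<m$, identify its colors with the subsets of $\{1,\dots,N_{m-i}\}$ of size $\lfloor N_{m-i}/2\rfloor$. Choose

$$\varphi_{i+1}(s_1,\dots,s_{i+1})\in\varphi_i(s_2,\dots,s_{i+1})\setminus\varphi_i(s_1,\dots,s_i).$$

This is possible because the two sets are distinct and have equal size. The set $\varphi_i(s_2,\dots,s_{i+1})$ contains the color of $(s_1,\dots,s_{i+1})$ but not the color of $(s_2,\dots,s_{i+2})$. Thus (10) holds for $i+1$.

The coloring $\varphi_m$ has four colors. An increasing sequence of $a\ge m$ elements has $a-m+1$ windows of $m$ consecutive terms. Write $\gamma_1,\gamma_2,\dots$ for their colors. Declare a set of size $m+2$ to be an edge if $\gamma_1<\gamma_2>\gamma_3$.

In a clique of size $m+3$, the first $m+2$ elements would give $\gamma_2>\gamma_3$, and the last $m+2$ would give $\gamma_2<\gamma_3$. Hence there is no such clique.

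In an independent set of size $a\ge m$, consecutive window colors differ and there is no interior local maximum. The colors therefore strictly decrease and then strictly increase, with either part possibly empty. With four colors, this gives $a-m+1\le7$. □

**Proof of Lemma 7.** Let $T$ consist of the last $p$ elements of the given set, and place the other elements in a pool. We choose $v_1<\dots<v_{M+1}$ in stages $i=0,\dots,M$.

At stage $i$, consider in turn each set $A\subseteq\{v_1,\dots,v_i\}$ with $|A|\le k-p-1$ that has not yet been considered. Divide the elements $w$ of the pool into two classes according to whether $A\cup\{w\}\cup T$ is feasible, and keep a largest class. When all these sets have been considered, let $v_{i+1}$ be the first element of the pool. If $i<M$, remove it from the pool.

There are at most $(M+1)^{k-p-1}$ divisions and exactly $M$ removals. If the pool has at least two elements, either operation leaves at least half of it. By the assumed size, the pool never becomes empty.

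Let $U=\{v_1,\dots,v_{M+1}\}\cup T$, and let $B\subseteq U$ with $|B|\le k$. If $|B|\le p$, its feasibility already depends only on its size. Otherwise $B^{-p}$ is disjoint from $T$ and has the form $A\cup\{v\}$, where $A=B^{-(p+1)}$ and $v$ follows every element of $A$. By $(k,p)$-homogeneity, $B$ is feasible if and only if $A\cup\{v\}\cup T$ is. Every $v_j$ that follows $A$ lies in the class kept when $A$ was considered. The feasibility of $B$ therefore depends only on $A$. □

**Proof of Lemma 8.** Define

$$M_1=1,\qquad M_h=2^{(M_{h-1}+1)^{h-1}+M_{h-1}}\quad(h\ge2).$$

This integer sequence is strictly increasing, so $M_m\ge m$. Apply Lemma 7 with $k=m$, $p=m-h$ and $M=M_{h-1}$, for $h=m,m-1,\dots,2$. Each application turns an $(m,m-h)$-homogeneous set of size $m-h+M_h$ into an $(m,m-h+1)$-homogeneous set of size $m-h+1+M_{h-1}$.

Starting from any $M_m$ connections, we obtain an $(m,m-1)$-homogeneous set $U$ of size $m$. The feasibility of a proper subset of $U$ depends only on its size, and $U$ has only one subset of size $m$.

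It remains to bound $M_m$. We show by induction that $(M_h+1)^{2h}\le\operatorname{tw}(h+2)$ for $h\ge2$. For $h=2$, we have $M_2=8$ and $9^4\le65536$. For $h\ge3$, put $b=M_{h-1}+1\ge9$. Then $\log(M_h+1)\le b^{h-1}+b\le2b^{h-1}$ and $4h\le b^{h-1}$. Therefore

$$2h\log(M_h+1)\le b^{2(h-1)}\le\operatorname{tw}(h+1),$$

which completes the induction. □

**Proof of Lemma 11.** Choose an independent set $J$ uniformly at random. For a vertex $v$ with neighborhood $\Gamma(v)$, put

$$X_v=D\,|J\cap\{v\}|+|J\cap\Gamma(v)|.$$

Since $\sum_vX_v\le2D|J|$, it suffices to show that $\mathbb E X_v\ge\log D/(24q)$.

Condition on the part of $J$ outside $\Gamma(v)\cup\{v\}$. Let $Y$ be the set of vertices of $\Gamma(v)$ with no neighbor in that part. Let $N$ be the number of independent subsets of $Y$, and $\mu$ their average size. The rest of $J$ is uniformly distributed over these $N$ sets and $\{v\}$. The conditional expectation of $X_v$ is therefore

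$$\frac{D+N\mu}{N+1}\ge\frac D{2N}+\frac\mu2.$$

If $N\le\sqrt D$, the first term is at least $\sqrt D/2\ge\log D/(24q)$.

Otherwise $Y$ is nonempty, and the hypothesis gives $N\ge2^{|Y|/q}$. Subadditivity and concavity of entropy give $\log N\le\mu\log(e|Y|/\mu)$. With $\theta=(\log N)/\mu$, these two inequalities imply $2^\theta\le eq\theta$. Since $2^\theta\ge\theta^2/2$ for $\theta>0$, we get $\theta\le6q$. Hence $\mu/2\ge\log N/(12q)\ge\log D/(24q)$. □
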